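# Sharp Speed-up Bounds for One-Sided Extrapolation and Application to β-NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hien, Leplat and Gillis accelerate the multiplicative updates (MU) for nonnegative matrix factorization with the β-divergence by extrapolating along the positive part of the last step. We determine the largest local speed-up that this can give. Speed is measured by the area under the worst-case error curve, and limits refer to the ill-conditioned regime. At every minimizer with a nonsingular Hessian, the speed-up is at most $2+o(1)$. At every minimizer that is nondegenerate up to the scaling of the factors, it is at most $3+o(1)$. These bounds are uniform in the dimensions, the data and $\beta\in[1,2]$, and they hold for every rule that selects extrapolation parameters in $[0,1]$. Both constants are attained in the limit by the original algorithm, and no universal bound holds for redundant factorizations. When there is a single slow direction, we also find the rates exactly to first order.

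## 1. Introduction

We study the local speed of algorithms for the β-NMF problem

$$
\min_{W\ge\varepsilon,\ H\ge\varepsilon} f(W,H)=\sum_{i,j}d_\beta\big(X_{ij},(WH)_{ij}\big),\qquad d_\beta(x,y)=\int_x^y(w-x)w^{\beta-2}\,dw, \tag{1.1}
$$

where $X\in\mathbb R_+^{m\times n}$, $W\in\mathbb R^{m\times r}$, $H\in\mathbb R^{r\times n}$, $\beta\in[1,2]$ and $\varepsilon\ge0$.

### 1.1. Multiplicative updates with one-sided extrapolation

The MU [4] alternate the step

$$
H\leftarrow \mathrm{MU}(X,W,H)=\max\left(\varepsilon,\ H\circ\frac{W^\top\big(X\circ(WH)^{\beta-2}\big)}{W^\top(WH)^{\beta-1}}\right)
$$

with its transpose for $W$. Powers and quotients are entrywise. The algorithm MUe of Hien, Leplat and Gillis [6] uses instead

$$
H^{t+1}=\mathrm{MU}\big(X,\ W^{t+1},\ H^t+\alpha^t[H^t-H^{t-1}]_+\big),
$$

and likewise for $W$. Here $\alpha^t$ is Nesterov's sequence, which tends to $1$, capped by a safeguard. The positive part keeps the extrapolated point in the domain of $f$. We call this *one-sided* extrapolation.

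The gain from Nesterov's method grows like the square root of the condition number. The gains reported in [6] for $\beta=3/2$ are nearly constant. In median, MUe needs 93 iterations to match 200 iterations of MU on facial images. On four hyperspectral images it needs 46, 43, 40.5 and 47 iterations to match 100. All five ratios lie between 2.1 and 2.5. We therefore ask: *does the positive part put an absolute ceiling on the acceleration, and if so, what is it?*

### 1.2. Previous works

Subsequential convergence of MUe is proved in [6], within a general block majorization minimization scheme, and rates are left open. Leplat [8] uses the same extrapolation for tensor decompositions. Ang and Gillis [1] extrapolate along the full step in other NMF algorithms. We know of no earlier bound on the gain from one-sided extrapolation.

Badeau, Bertin and Vincent [2] study the local stability and speed of MU. Oseledets, Rakhuba and Uschmajew [13] analyze alternating low-rank methods through the theory of successive overrelaxation [14], and Lemma 2.2 below is an argument of that kind. Such spectral arguments do not apply to MUe, which is not differentiable at its fixed points. Non-acceleration results for momentum methods, such as [5], exhibit a hard function in a class. Our bounds hold at each nondegenerate minimizer of each instance.

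We use the usual energy of inertial methods, that is, the objective plus a kinetic term [11]. The role played by an asymmetric Rayleigh quotient was suggested by work on doubly nonlinear flows [7]; see also [12].

### 1.3. Contribution and outline of the paper

Let $\tau_0$ and $\tau$ be the local relaxation times of MU and MUe, defined in Section 2.1. A method that contracts the error by a factor $\rho$ per iteration has relaxation time $1/(1-\rho)$. We prove the following.

| Hessian in the free variables | Best uniform bound on $\tau_0/\tau$ as $\tau_0\to\infty$ |
|---|---|
| nonsingular (typical when one factor is fixed) | $2$ |
| singular only along the scalings of the factors | $3$ |
| arbitrary kernel | $\infty$ |

The reason is as follows. A coordinate that increases can keep its momentum, whereas a coordinate that decreases loses it. Reversing the initial error exchanges these two sets of coordinates, so one of the two starting points retains at least half of the friction. This gives 2. When both factors move, the iterates can also drift along a scaling, which makes some decreases smaller at the price of creating others. The best such trade gives 3.

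Section 2 sets up the local problem. Section 3 contains the general bounds and the exact rates. Section 4 applies them to β-NMF and gives the extremal examples, and Section 5 concludes. The main theorem is proved in the text and the other results in Appendix A.

**Notation.** We write $[v]_\pm=\max(\pm v,0)$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_Q^2=\langle Qv,v\rangle$ for $Q\succeq0$. The orthogonal projector onto $\mathcal V$ is $P_{\mathcal V}$. Convergence of subspaces means convergence of their projectors.

## 2. Preliminaries

### 2.1. Relaxation time and tangent recursion

Let $f$ be $C^2$ near $x^*\in\mathbb R^N$, with $\nabla f(x^*)=0$, and split the variables into $s\in\{1,2\}$ blocks. Consider the iteration

$$
\hat x^t=x^t+\alpha^t\circ[x^t-x^{t-1}]_+,\qquad x_i^{t+1}=\hat x_i^t-D_i(y)^{-1}\nabla_if(y), \tag{2.1}
$$

where $y=(\hat x_1^t,x_2^t)$ for $i=1$ and $y=(x_1^{t+1},\hat x_2^t)$ for $i=2$. The matrices $D_i$ are diagonal, positive definite and continuous in $y$. If $s=1$, the second block is empty. A *rule* is any deterministic way of choosing $\alpha^t\in[0,1]^N$. It may depend on $f$ and on all past iterates.

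With $D=\operatorname{diag}(D_1(x^*),D_2(x^*))$, write

$$
A=D^{-1/2}\nabla^2f(x^*)D^{-1/2}=L+B+L^\top,\qquad K=I-B,\qquad C=\tfrac12(I+K),
$$

where $B$ is block diagonal and $L$ is strictly block lower triangular. We assume throughout that

$$
A\succeq0,\qquad A\neq0,\qquad B\preceq I. \tag{2.2}
$$

The last inequality is the second-order form of majorization.

For $z\notin\ker A$, start from $x^{-1}=x^0=x^*+\delta D^{-1/2}z$ and set

$$
R_t(z)=\limsup_{\delta\downarrow0}\left|\frac{f(x^t)-f(x^*)}{f(x^0)-f(x^*)}\right|^{1/2},\qquad R_t=\sup_zR_t(z),\qquad \tau=\sum_{t\ge0}R_t .
$$

We call $\tau$ the *relaxation time* of the rule. Its value for $\alpha^t\equiv0$ is $\tau_0$, and $\tau_0/\tau$ is the *speed-up*.

**Lemma 2.1.** *For every rule and every $z\notin\ker A$, there is a solution of*

$$
(I+L)v_{t+1}=Ke_t-Az_t,\qquad z_{t+1}=z_t+v_{t+1},\qquad 0\le e_t\le[v_t]_+, \tag{2.3}
$$

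*with $z_0=z$ and $v_0=0$, such that $R_t(z)\ge\|z_t\|_A/\|z\|_A$ for all $t$. If the rule is a fixed sequence, then $e_t=\alpha^t\circ[v_t]_+$ and equality holds.*

For fixed $t$, the safeguard of [6] is inactive when $\delta$ is small. The rule of [6] therefore has the same $R_t(z)$ as Nesterov's fixed sequence.

### 2.2. The rate without extrapolation

**Lemma 2.2.** *For $\alpha^t\equiv0$, there is $\rho\in[0,1)$ such that $\rho^t\le R_t\le\rho^{t-1}$ for $t\ge1$. If $\rho>0$ and $\mu=(1-\rho)/\sqrt\rho$, then some $y\notin\ker A$ satisfies*

$$
\|y\|_A^2\le\mu\,\|y+h\|_C^2\qquad\text{for all }h\in\ker A. \tag{2.4}
$$

Thus $1/(1-\rho)\le\tau_0\le1+1/(1-\rho)$. If $\rho=0$, the speed-up is at most 2 because $\tau\ge1$. From now on we assume $\rho>0$.

## 3. The speed-up of one-sided extrapolation

### 3.1. An upper bound for all rules

**Theorem 3.1.** *Let $\sigma=2$ under (C1) and $\sigma=3$ under (C2):*

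- **(C1) Trivial kernel.** $A\succ0$.
- **(C2) Balanced kernel.** $\|[Qh]_+\|^2\le\frac12\|h\|_Q^2$ *for all $h\in\ker A$ and $Q\in\{I,K\}$.*

*There is a direction $z$, independent of the rule, such that every rule satisfies*

$$
R_t(z)\ \ge\ \frac{2-\sigma\mu t}{2+\sigma\mu t}\qquad\text{for all }t\ge0. \tag{3.1}
$$

*Moreover, there is an absolute constant $c$ such that every rule satisfies*

$$
\tau_0/\tau\ \le\ \sigma+c\,(1-\rho)^{1/11}. \tag{3.2}
$$

Three comments precede the proof.

- As $\rho\to1$, the plain method halves the objective gap in about $0.347/\mu$ iterations. By (3.1), every rule needs at least $0.343/(\sigma\mu)$ iterations in the direction $z$.
- Restarts, line searches for $\alpha^t$ in $[0,1]$, and entrywise parameters are all covered.
- The ceiling is due to the positive part. If it is removed, then for $s=1$ and $A\succ0$ the tangent recursion is Nesterov's method on a quadratic. A suitable constant parameter then gives a speed-up of order $(1-\rho)^{-1/2}$ [10, Section 2.2].

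*Proof.* **Step 1: dissipation.** Whenever $(I+L)v=Ke-Az$, expanding with $A=L+B+L^\top$ gives

$$
\|z\|_A^2-\|z+v\|_A^2=\|v\|^2+\|v\|_K^2-2\langle Ke,v\rangle=\|v\|^2-\|e\|_K^2+\|v-e\|_K^2. \tag{3.3}
$$

Along (2.3), put $E_t=\|z_t\|_A^2+\|e_t\|^2$. Since $\langle v_t-e_t,e_t\rangle\ge0$, we have $\|v_t\|^2-\|e_t\|^2\ge\|v_t-e_t\|^2$. Hence

$$
E_t-E_{t+1}\ge\|v_{t+1}-e_{t+1}\|^2+\|e_t\|_B^2+\|v_{t+1}-e_t\|_K^2. \tag{3.4}
$$

For $0\preceq Q\preceq I$, define

$$
\Phi_Q(v)=\min_{e\ge0}\big\{\|e\|_{I-Q}^2+\|v-e\|_Q^2\big\}=\|v\|_Q^2-\|[Qv]_+\|^2,\qquad \psi=(\Phi_I+\Phi_K)^{1/2}.
$$

The function $\Phi_Q^{1/2}$ is obtained by minimizing a seminorm of $(v,e)$ over $e$ in a convex cone. It is therefore subadditive and positively homogeneous, and so is $\psi$. By (3.4),

$$
E_t-E_{t+1}\ge\psi(v_{t+1})^2. \tag{3.5}
$$

**Step 2: a reflection inequality.** We claim that

$$
\psi(h+w)^2+\psi(h-w)^2\ge\frac4\sigma\|w\|_C^2\qquad(h\in\ker A,\ w\in\mathbb R^N). \tag{3.6}
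$$

Let $Q\in\{I,K\}$, so that $\|Qw\|^2\le\|w\|_Q^2$. Under (C1), we have $h=0$ and

$$
\Phi_Q(w)+\Phi_Q(-w)=2\|w\|_Q^2-\|Qw\|^2\ge\|w\|_Q^2 .
$$

Under (C2), we use the scalar inequality

$$
[a+b]_+^2+[a-b]_+^2\le4[a]_+^2+\tfrac43b^2 .
$$

It suffices to check it for $a,b\ge0$. If $b\le a$, the left side is $2a^2+2b^2\le4a^2$. If $b>a$, the right side minus the left side is $(3a-b)^2/3$. Applying the inequality entrywise to $Qh$ and $Qw$ gives

$$
\Phi_Q(h+w)+\Phi_Q(h-w)\ge2\|h\|_Q^2-4\|[Qh]_+\|^2+2\|w\|_Q^2-\tfrac43\|Qw\|^2\ge\tfrac23\|w\|_Q^2 .
$$

In both cases, summing over the two values of $Q$ proves (3.6).

**Step 3: a slow direction.** Define

$$
p(z)=\inf_{h\in\ker A}\psi(h-z),\qquad \Lambda=\max_{\|z\|_A=1}p(z)^2 .
$$

The function $p$ is finite, sublinear and invariant under translation by $\ker A$, so the maximum is attained. Given $h',h''\in\ker A$, apply (3.6) with $h=(h'+h'')/2$ and $w=y+(h''-h')/2$. This shows that, for every $y$,

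$$
\frac4\sigma\min_{h\in\ker A}\|y+h\|_C^2\le p(y)^2+p(-y)^2\le2\Lambda\|y\|_A^2. \tag{3.7}
$$

With $y$ from (2.4), we obtain $\Lambda\ge2/(\sigma\mu)$.

Let $z$ attain $\Lambda$, take the solution from Lemma 2.1, and put $\theta_t=\|z_t\|_A\le R_t(z)$. Then $\theta_t^2\le E_t\le E_0=1$. Subadditivity gives $p(z_j)-p(z_{j+1})\le\psi(v_{j+1})$. By (3.5),

$$
\sqrt\Lambda\,(1-\theta_t)\le p(z_0)-p(z_t)\le\sum_{j<t}\sqrt{E_j-E_{j+1}}. \tag{3.8}
$$

By Cauchy–Schwarz, the last sum is at most $\sqrt{t(1-\theta_t^2)}$. Hence $\theta_t\ge(\Lambda-t)/(\Lambda+t)$, which implies (3.1).

**Step 4: the relaxation time.** Since $\tau\ge1$, it suffices to prove (3.2) when $1-\rho$ is below an absolute constant. In particular, we may assume $\Lambda\ge1$.

Factor $E_j-E_{j+1}$ as a difference of squares. Cauchy–Schwarz then bounds the square of the sum in (3.8) by $(1-\theta_t)\cdot2\sum_{j<t}\sqrt{E_j}$. Since $\sqrt{E_j}\le\theta_j+\|e_j\|$, we get

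$$
\frac\Lambda2(1-\theta_t)\le\tau+\sum_{j<t}\|e_j\|. \tag{3.9}
$$

We show that the last sum is of lower order. Let $T\ge\Lambda$ be an integer. All implied constants below are absolute. First,

$$
e_{t+1}-e_t=K(e_{t+1}-v_{t+1})+K(v_{t+1}-e_t)+Be_{t+1}-Be_t .
$$

The right sides of (3.4) sum to at most 1, so $\sum_t\|e_{t+1}-e_t\|^2\le6$.

Next, (3.7) and $C\succeq I/2$ allow us to write $z_T-z_0=w+h$ with $h\in\ker A$ and $\|w\|^2\le4\sigma\Lambda$. The vector $d=\sum_{t=1}^T(v_t-e_t)$ satisfies $\|d\|\le\sqrt T$ by (3.4), and

$$
0\le\sum_{t\le T}e_t=h+w-d .
$$

Hence $\|[h]_-\|\le\|w-d\|$. Either hypothesis gives $\|h\|^2\le2\|[h]_-\|^2$. Therefore $\|\sum_{t\le T}e_t\|=O(\sqrt T)$.

Finally, let $y_0=0,y_1,\dots,y_T$ be nonnegative numbers, with sequence of differences $y'$. Then $\|y\|_\infty^2\le2\|y\|_2\|y'\|_2$ and $\|y\|_2^2\le\|y\|_1\|y\|_\infty$. These combine into the one-dimensional form of Nash's inequality [9],

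$$
\|y\|_2^2\le\big(\|y\|_1^2\big)^{2/3}\big(4\|y'\|_2^2\big)^{1/3}.
$$

Apply it to each coordinate of $(e_t)$ and sum using Hölder's inequality:

$$
\sum_{t\le T}\|e_t\|^2\le24^{1/3}\Big\|\sum_{t\le T}e_t\Big\|^{4/3}=O(T^{2/3}),\qquad\text{so}\qquad\sum_{t\le T}\|e_t\|=O(T^{5/6}).
$$

Take $T=\lceil\Lambda^{12/11}\rceil$. If $\tau\le\Lambda/2$, then some $t\le T$ has $\theta_t\le\Lambda/(2T)$, and (3.9) gives $\tau\ge\Lambda/2-O(\Lambda^{10/11})$. In all cases, therefore,

$$
\tau\ge\frac{1-O(\mu^{1/11})}{\sigma\mu}.
$$

Since $\mu\tau_0\le1+O(1-\rho)$, this proves (3.2). ∎

### 3.2. Asymptotic rates

Consider a family of problems with the same block sizes and with matrices $A_\eta\to A_0$ as $\eta\downarrow0$. We say that it has *one slow direction* if

$$
\ker A_\eta\to\mathcal G\qquad\text{and}\qquad\mathcal V:=\ker A_0=\mathcal G\oplus\mathbb Ru
$$

for a unit vector $u\perp\mathcal G$. The smallest positive eigenvalue $\nu$ of $A_\eta$ then tends to $0$, and it has a unit eigenvector $u_\eta\to u$. In the next theorem, $B$, $K$ and $C$ are those of $A_0$.

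**Theorem 3.2.** *Consider such a family and a fixed scalar sequence $\alpha^t\in[0,1]$ with limit $\alpha$. Assume that*

- **(C3)** *either $\alpha<1$; or $B\succ0$; or $s=1$, $\mathcal G=\{0\}$ and $u$ has entries of both signs.*

*Let $\mathcal M(w)=Cw-\alpha K[w]_+$. There are unique $w_\pm\in\mp u+\mathcal G$ with $\mathcal M(w_\pm)\perp\mathcal G$. Set*

$$
F_\pm=\langle\mathcal M(w_\pm),w_\pm\rangle>0,\qquad F_0=\min_{h\in\mathcal G}\|u+h\|_C^2,\qquad S_\pm=F_0/F_\pm,\qquad S=\min(S_+,S_-).
$$

*Then, as $\eta\downarrow0$ and uniformly in $t\ge0$,*

$$
R_t(\pm u_\eta)=(1+o(1))\,\rho^{(S_\pm+o(1))t},\qquad R_t=(1+o(1))\,\rho^{(S+o(1))t}.
$$

*In particular, $\tau_0/\tau\to S$.*

If the matrices $A_\eta$ satisfy (C1) or (C2), Theorem 3.1 gives $S\le\sigma$. The ceiling then applies to the asymptotic exponent as well.

For $s=1$ and $\mathcal G=\{0\}$, we have $Ku=Cu=u$, and the formulas become

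$$
S_\pm=\frac1{1-\alpha\|[u]_\mp\|^2},\qquad\frac1{S_+}+\frac1{S_-}=2-\alpha. \tag{3.10}
$$

The rate thus depends on the side from which the minimizer is approached. For Nesterov's sequence, the harmonic mean of the two speed-ups is exactly 2.

For one block and a constant parameter, an asymptotic bound holds with any number of slow directions.

**Proposition 3.3.** *Let $s=1$, $A\succ0$, $\rho\ge8/9$ and $\alpha^t\equiv\alpha\in[0,1]$. Let $\lambda_0$ be the larger root of*

$$
\lambda^2-\rho(1+\alpha/2)\lambda+\rho\alpha/2=0 .
$$

*Then (2.3), with $e_t=\alpha[v_t]_+$, has a solution $z_t=\lambda^tz$, $t\ge-1$, with $z\ne0$ and $\lambda\in[\lambda_0,1)$.*

Hence no linear rate better than $\lambda_0$ holds uniformly over starting pairs $(x^{-1},x^0)$ near $x^*$. The number $\lambda_0$ is the rate of the slowest mode under ordinary, two-sided extrapolation with parameter $\alpha/2$.

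## 4. Application to β-NMF

### 4.1. The constants two and three

Let $(W^*,H^*)$ be a local minimizer of (1.1) with finite value, or let $H^*$ be a minimizer for fixed $W=W^*$. An entry being optimized is *free* if it exceeds $\varepsilon$. We call the minimizer *regular* in the following cases:

- $\varepsilon>0$, and the partial derivatives with respect to the optimized entries equal to $\varepsilon$ are positive;
- $\varepsilon=0$, no column of $W^*$ vanishes, and no row of $H^*$ vanishes.

Near a regular minimizer, entries equal to $\varepsilon$ remain so under MU and MUe. We take starting points on this face and regard $f$ as a function of the free entries. When $\varepsilon=0$, the *scaling directions* are the pairs $(W^*\operatorname{diag}(c),-\operatorname{diag}(c)H^*)$ with $c\in\mathbb R^r$.

**Theorem 4.1.** *Let $\beta\in[1,2]$. At a regular minimizer, MUe has the form (2.1). It satisfies (3.1) and (3.2) for every rule*

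1. *with $\sigma=2$, if the Hessian in the free entries is nonsingular;*
2. *with $\sigma=3$, if $\varepsilon=0$ and the kernel of this Hessian consists of scaling directions.*

A positive $\varepsilon$ can break the scaling symmetry. If $\varepsilon$ is of the size of the machine precision, as in [6], it does so only slightly. Case 2 is then the more realistic model when both factors are updated.

### 4.2. Sharpness

In the following examples, $\varepsilon=0$, $X=W^*H^*$ and $\eta,\gamma\in(0,1)$.

**Theorem 4.2.** *Let $\beta\in[1,2]$.*

*(a) Fix $W^*=\frac12\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\end{pmatrix}$ and let $H^*=(1,1)^\top$. Case 1 of Theorem 4.1 applies, and the rule of [6] gives $\lim_{\eta\downarrow0}\tau_0/\tau=2$.*

*(b) Update both factors, and let*

$$
W^*=\begin{pmatrix}1&0&1&0&1\\0&1&0&1&1\\1&1&0&0&0\\0&0&1&1&0\\\eta&0&0&0&0\\0&\eta&0&0&0\\0&0&\eta&0&0\\0&0&0&\eta&0\end{pmatrix},\qquad
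H^*=\begin{pmatrix}1&0&1&0&0&0\\1&0&0&1&0&0\\0&1&0&0&1&0\\0&1&0&0&0&1\\\gamma&\gamma&0&0&0&0\end{pmatrix}.
$$

*Case 2 applies, and the rule of [6] gives $\lim_{\gamma\downarrow0}\lim_{\eta\downarrow0}\tau_0/\tau=3$.*

*(c) In (b), append to $W^*$ a copy of its fifth column. Append to $H^*$ a zero column, and then the row $(1,1,0,0,0,0,1)$. For $\alpha^t\equiv\alpha\in[0,1)$,*

$$
\lim_{\gamma\downarrow0}\lim_{\eta\downarrow0}\frac{\tau_0}\tau=\frac{2-\alpha}{2-2\alpha},
$$

*which is unbounded as $\alpha\uparrow1$.*

In (b), the slow error is an imbalance between the two nonzero entries of the fifth column of $W$. MU corrects it with relative velocities proportional to $(1,-1)$. MUe uses $(4/3,-2/3)$, and compensates by shrinking the fifth row of $H$ with relative velocity $-1/3$.

**Remark 4.3 (Parameters above one).** One might try to restore the lost momentum by taking $\alpha>1$. This is not safe. In (a), let $\beta=1$ and $H^*=(\gamma,1-\gamma)^\top$. Then $K=\rho uu^\top$ with $u=(\sqrt{1-\gamma},-\sqrt\gamma)$, and $\rho\to1$ as $\eta\downarrow0$. For $z_t=y_tu$ with $y_t$ increasing, the tangent recursion reads

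$$
y_{t+1}=\rho\big(y_t+\alpha(1-\gamma)(y_t-y_{t-1})\big).
$$

If $\alpha(1-\gamma)>1$ and $\eta$ is small, it has a solution $y_t=\lambda^t$ with $\lambda>1$.

## 5. Conclusion and further work

At ill-conditioned nondegenerate minimizers, one-sided extrapolation improves the worst-case local speed of MU by at most a factor of two, or three when the scaling symmetry is present. Both constants are sharp. The experiments of [6] use random starting points, so our local results do not predict their ratios, although those ratios fall between the two constants.

Two questions remain open. For two blocks with several slow directions, we bound the relaxation time but not the asymptotic exponent. For nonnegative canonical polyadic decompositions of order $s$, we conjecture that the sharp constant is $s+1$.

## Appendix A. Technical proofs

### A.1. Proof of Lemma 2.1

For each fixed $t$, we have $x^t-x^*=O(\delta)$. By diagonal extraction, choose a sequence $\delta\downarrow0$ along which every $\alpha^t$ converges. No extraction is needed for a fixed sequence of parameters.

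The positive part commutes with positive diagonal scalings. Taylor expansion of (2.1) and induction therefore show that $D^{1/2}(x^t-x^*)/\delta$ and $D^{1/2}(\hat x^t-x^t)/\delta$ converge, to $z_t$ and $e_t$ say, and that

$$
v_{t+1}=e_t-(Az_t+Be_t+Lv_{t+1}).
$$

This is (2.3). Finally, $f(x^t)-f(x^*)=\frac12\delta^2\|z_t\|_A^2+o(\delta^2)$. ∎

### A.2. Proof of Lemma 2.2

Let $P_i$ be the coordinate projector onto block $i$. The iteration matrix is

$$
M=I-(I+L)^{-1}A=(I-P_2A)(I-P_1A).
$$

We have $A^{1/2}M=M_2M_1A^{1/2}$, where $M_i=I-A^{1/2}P_iA^{1/2}$. By (2.2), $0\preceq M_i\preceq I$.

Restrict the $M_i$ to the range of $A$, so that $R_t=\|(M_2M_1)^t\|$. Let $\rho$ be the largest eigenvalue of $J=M_1^{1/2}M_2M_1^{1/2}$. It is also an eigenvalue of $M_2M_1$, and

$$
(M_2M_1)^t=M_2M_1^{1/2}J^{t-1}M_1^{1/2}.
$$

This gives both bounds on $R_t$. If $\rho=1$, an eigenvector of $J$ would be fixed by both $M_i$. It would then be annihilated by $2I-M_1-M_2=A$, which is impossible on the range of $A$.

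The matrix $M$ also has the eigenvalue $\rho$, so $Az=(1-\rho)(I+L)z$ for some $z\ne0$. Following Young [14], put $y=P_1z+\rho^{-1/2}P_2z$. The two block rows give $(B+\sqrt\rho\,(L+L^\top))y=(1-\rho)y$, that is,

$$
Ay=\mu C'y,\qquad C'=I-\frac B{1+\sqrt\rho},\qquad0\prec C'\preceq C .
$$

Thus $y\notin\ker A$, and $y$ is $C'$-orthogonal to $\ker A$. For $h\in\ker A$, we conclude that $\mu\|y+h\|_C^2\ge\mu\|y\|_{C'}^2=\|y\|_A^2$. ∎

### A.3. Proof of Theorem 3.2

In Steps 1 to 3, all matrices are those of $A_0$.

**Step 1: a contraction.** There is $\kappa<1$ such that

$$
\alpha\|[v]_+-[w]_+\|_K\le\kappa\|v-w\|\qquad(v\in\mathbb R^N,\ w\in\mathcal V). \tag{A.1}
$$

This is immediate in the first two cases of (C3). In the third, put $d=v-w$ and $d'=[v]_+-[w]_+$. Each entry of $d'$ lies between $0$ and the corresponding entry of $d$, so $\|d-d'\|^2\le\|d\|^2-\|d'\|^2$.

Suppose that $\|d\|=1$ and $\|d'\|_K\to1$ along a sequence. Then $d-d'\to0$ and $\|d'\|_B\to0$, so $d$ approaches $\ker B=\mathbb Ru$. On this line, which contains $w$, the positive part has Lipschitz constant $\max(\|[u]_+\|,\|[u]_-\|)<1$. Hence $\limsup\|d'\|<1$, a contradiction.

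**Step 2: steady states.** For $v,w\in\mathcal V$, inequality (A.1) and Young's inequality give

$$
\langle\mathcal M(v)-\mathcal M(w),v-w\rangle\ge\tfrac12(1-\kappa^2)\|v-w\|^2 .
$$

A continuous, strongly monotone map of a Euclidean space is bijective. Applied to $h\mapsto P_{\mathcal G}\mathcal M(\mp u+h)$ on $\mathcal G$, this yields the existence and uniqueness of $w_\pm$. It also follows that $F_\pm>0$ and $P_{\mathcal V}\mathcal M(w_\pm)=\mp F_\pm u$.

For $v,w\in\mathcal V$, the equations $A_0v=A_0w=0$ give $\langle Lv,w\rangle=-\langle BP_2v,w\rangle=-\langle BP_1v,w\rangle$. Hence $\langle(I+L)v,w\rangle=\langle Cv,w\rangle$. For $\phi\in\mathbb R$ of sign $\pm$, define

$$
\bar v(\phi)=|\phi|\,w_\pm/F_\pm,\qquad\bar g(\phi)=\alpha K[\bar v]_+-(I+L)\bar v,\qquad\bar\chi(\phi)=(\bar g,\bar v).
$$

The map $\bar\chi$ is Lipschitz, $P_{\mathcal V}\bar g=\phi u$, and $\langle u,\bar v\rangle=-\phi/F_\pm$.

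In the variables $\chi_t=(g_t,v_t)$, where $g_t=Az_t$, the recursion (2.3) becomes

$$
v_{t+1}=(I+L)^{-1}(\alpha^tK[v_t]_+-g_t),\qquad g_{t+1}=g_t+Av_{t+1}. \tag{A.2}
$$

The *limit system* is (A.2) with $A=A_0$ and $\alpha^t=\alpha$, considered for arbitrary $g_0$. It conserves $P_{\mathcal V}g_t$, and each $\bar\chi(\phi)$ is a fixed point.

**Step 3: attraction in the limit system.** Suppose that $P_{\mathcal V}g_0=\phi u$, and put $d_j=v_j-\bar v$. We can write $g_j-\bar g=A_0y_j$ with $y_{j+1}=y_j+d_{j+1}$. Then

$$
(I+L)d_{j+1}=\alpha K([v_j]_+-[\bar v]_+)-A_0y_j .
$$

By (3.3) and (A.1), $\|y_j\|_{A_0}^2-\|y_{j+1}\|_{A_0}^2\ge\|d_{j+1}\|^2-\kappa^2\|d_j\|^2$. Summing over $j$ bounds $\sum\|d_j\|^2$, and the displayed equation then bounds $\sum\|A_0y_j\|^2$. Thus

$$
\sum_{j\ge0}\|\chi_j-\bar\chi\|^2\le c_1\|\chi_0-\bar\chi\|^2,
$$

with $c_1$ independent of $\chi_0$ and $\phi$.

As in Datko's argument [3], apply this estimate from each starting time $j<\ell$ and average. We get $\|\chi_\ell-\bar\chi\|^2\le c_1^2\|\chi_0-\bar\chi\|^2/\ell$. Fix $\ell\ge16c_1^2$, so that $\ell$ steps reduce the distance to $\bar\chi$ by a factor of at least 4.

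**Step 4: perturbation.** Return to $\eta>0$, and set

$$
\phi_t=\langle u_\eta,g_t\rangle,\qquad\Delta_t=\|\chi_t-\bar\chi(\phi_t)\| .
$$

Then $\phi_{t+1}=\phi_t+\nu\langle u_\eta,v_{t+1}\rangle$ and $\|\chi_t\|=O(|\phi_t|+\Delta_t)$.

In this step, $o(1)$ refers to $\eta\downarrow0$ and $t\to\infty$, uniformly over trajectories. Since $g_t\perp\ker A_\eta$, replacing $P_{\mathcal V}g_t$ by $\phi_tu$ changes $\chi_t$ by $o(1)\|\chi_t\|$. The maps (A.2) are uniformly Lipschitz, and at any point $\chi$ they differ from the limit map by $o(1)\|\chi\|$. For $\ell$ steps, the trajectory therefore stays within $o(1)\|\chi_t\|$ of a trajectory covered by Step 3, with $\phi=\phi_t$.

Consequently, for each $\zeta\in(0,1)$ there is $t_0$ such that, for $t\ge t_0$ and all small $\eta$,

$$
\Delta_{t+\ell}\le\tfrac12\Delta_t+\zeta|\phi_t|,\qquad
\big|\phi_{t+\ell}-(1-\ell\nu/F_\pm)\phi_t\big|\le\nu\,(c_0\Delta_t+\zeta|\phi_t|). \tag{A.3}
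$$

Here $\pm$ is the sign of $\phi_t$, and $c_0>0$ is independent of $\zeta$ and $\eta$. The positive eigenvalues of $A_\eta$ other than $\nu$ are bounded away from zero, so

$$
|\phi_t|/\sqrt\nu\le\|z_t\|_{A_\eta}\le|\phi_t|/\sqrt\nu+O(|\phi_t|+\Delta_t). \tag{A.4}
$$

**Step 5: the rates.** First let $z_0=\pm u_\eta/\sqrt\nu$, so that $\|\chi_0\|=|\phi_0|=\sqrt\nu$. During any bounded number of steps, $\phi_t=\phi_0(1+O(\nu))$. By (A.3), the inequality $\Delta_t\le4\zeta|\phi_t|$ holds after a number of steps independent of $\eta$. It then propagates from $t$ to $t+\ell$, with

$$
\phi_{t+\ell}/\phi_t=1-\ell\nu/F_\pm+O(\zeta\nu).
$$

In particular, the sign of $\phi_t$ is preserved. Within each group of $\ell$ steps, $\|\chi_t\|=O(|\phi_t|)$ and $\phi_t$ changes by a factor $1+O(\nu)$. Since $\zeta$ is arbitrary, (A.4) gives, uniformly in $t$,

$$
R_t(\pm u_\eta)=(1+o(1))\exp\big(-(1+o(1))\,\nu t/F_\pm\big). \tag{A.5}
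$$

Now take any $z_0$ with $\|z_0\|_{A_\eta}=1$. By (3.4) and (2.3), we have $\|z_t\|_{A_\eta}\le1$, $|\phi_t|\le\sqrt\nu$ and $\Delta_t=O(1)$ for all $t$. Put

$$
F=\max(F_+,F_-),\qquad U_t=|\phi_t|+4c_0\nu\Delta_t,\qquad\lambda=1-\ell\nu/F+(1+4c_0)\zeta\nu .
$$

Then $U_t\le(1+o(1))\sqrt\nu$. For $t\ge t_0$ and small $\eta$, (A.3) gives $U_{t+\ell}\le\lambda U_t$, and hence $\Delta_{t+k\ell}\le2^{-k}\Delta_t+4\lambda^kU_t$. By (A.4),

$$
\|z_{t+k\ell}\|_{A_\eta}\le\min\big\{1,\ (1+o(1))\lambda^k+O(2^{-k})\big\}\le(1+o(1))\lambda^k .
$$

For the last inequality, use the first term of the minimum when $k\le\nu^{-1/2}$ and the second term otherwise. Taking $t_0\le t<t_0+\ell$ and using (A.5), we see that $R_t$ satisfies (A.5) with $F$ in place of $F_\pm$.

Finally, apply this result to $\alpha^t\equiv0$, for which $F_\pm=F_0$. Lemma 2.2 gives $\log(1/\rho)\sim\nu/F_0$, and the stated formulas follow. Summing over $t$ gives $\tau_0/\tau\to S$. ∎

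### A.4. Proof of Proposition 3.3

Here $\rho$ is the largest eigenvalue of $K$, and (2.3) reads $z_{t+1}=K(z_t+e_t)$. The condition $\rho\ge8/9$ ensures that $\lambda_0$ is real and lies in $(0,1)$. For $\lambda\in[\lambda_0,1]$, put $\vartheta=\alpha(1/\lambda-1)$ and

$$
\Gamma(\lambda)=\max_{\|y\|=1}\big\{\|K^{1/2}y\|^2-\vartheta\|[K^{1/2}y]_-\|^2\big\}.
$$

Testing both signs of a leading eigenvector of $K$ gives $\Gamma(\lambda)\ge\rho(1-\vartheta/2)$, and hence $\Gamma(\lambda_0)\ge\lambda_0$. Also $\Gamma(1)=\rho<1$. By continuity, $\Gamma(\lambda)=\lambda$ for some $\lambda\in[\lambda_0,1)$.

Let $y$ be a maximizer for this $\lambda$, and put $z=K^{1/2}y\ne0$. The maximized function is $C^1$ and positively homogeneous of degree two, so its Lagrange multiplier equals its value. Thus $K(z+\vartheta[z]_-)=\lambda z$, which is the recursion for $z_t=\lambda^tz$. ∎

### A.5. Proof of Theorem 4.1

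Let $Y=W^*H^*$. Terms of $f$ with $Y_{ij}=0$ are constant on the face, and we omit them. Define

$$
q_{ijk}=\frac{W^*_{ik}H^*_{kj}}{Y_{ij}},\qquad\omega_{ij}=(\beta-1)Y_{ij}^\beta+(2-\beta)X_{ij}Y_{ij}^{\beta-1},\qquad\pi_{ijk}=\omega_{ij}q_{ijk}.
$$

Then $\sum_kq_{ijk}=1$ and $\omega_{ij}=Y_{ij}^2\,\partial_y^2d_\beta(X_{ij},Y_{ij})\ge0$.

For a free entry $H_{kj}$, the MU step has the form (2.1) with diagonal coefficient $D_{kj}=(W^\top(WH)^{\beta-1})_{kj}/H_{kj}$. At the minimizer, the numerator and the denominator of the MU ratio are equal. Hence $(H_{kj}^*)^2D_{kj}=\sum_i\pi_{ijk}$. The corresponding weight of a free entry $W_{ik}$ is $\sum_j\pi_{ijk}$.

Describe a direction $z$ by the relative perturbations $a_{ik}$ of $W^*_{ik}$ and $b_{kj}$ of $H^*_{kj}$, which vanish outside the free entries. With $\bar a_{ij}=\sum_kq_{ijk}a_{ik}$ and $\bar b_{ij}=\sum_kq_{ijk}b_{kj}$, we have

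$$
\|z\|^2=\sum_{i,j,k}\pi_{ijk}(a_{ik}^2+b_{kj}^2),\qquad\|z\|_B^2=\sum_{i,j}\omega_{ij}(\bar a_{ij}^2+\bar b_{ij}^2). \tag{A.6}
$$

Jensen's inequality gives $B\preceq I$, and local minimality gives $A\succeq0$. Case 1 now follows from Theorem 3.1.

For case 2, we verify (C2). A scaling direction $h$ has $a_{ik}=c_k$ and $b_{kj}=-c_k$ on the free entries. Therefore

$$
\|[h]_+\|^2=\sum\pi_{ijk}\big([c_k]_+^2+[c_k]_-^2\big)=\tfrac12\|h\|^2 .
$$

Put $c_{ijk}=c_k-\sum_lq_{ijl}c_l$. By (A.6), $\|h\|_K^2=2\sum\pi_{ijk}c_{ijk}^2$, and the relative coordinates of $Kh$ are

$$
\frac{\sum_j\pi_{ijk}c_{ijk}}{\sum_j\pi_{ijk}}\ \text{ at }W_{ik},\qquad-\frac{\sum_i\pi_{ijk}c_{ijk}}{\sum_i\pi_{ijk}}\ \text{ at }H_{kj}.
$$

Jensen's inequality for the convex function $[\cdot]_+^2$ gives

$$
\|[Kh]_+\|^2\le\sum\pi_{ijk}\big([c_{ijk}]_+^2+[c_{ijk}]_-^2\big)=\tfrac12\|h\|_K^2 .\qquad∎
$$

### A.6. Proof of Theorem 4.2

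Since $X=W^*H^*$, we have $\omega_{ij}=X_{ij}^\beta$ and

$$
\|z\|_A^2=\sum_{i,j}\omega_{ij}(\bar a_{ij}+\bar b_{ij})^2. \tag{A.7}
$$

**Part (a).** Here $A_\eta=(W^*)^\top W^*$ has eigenvalues $1$ and $\eta^2$, and $u=(1,-1)/\sqrt2$. Formula (3.10) with $\alpha=1$ gives $S_\pm=2$.

**Part (b), the limit $\eta\downarrow0$.** Fix $\gamma$. For $k\le4$, the coordinate of $z$ attached to $W_{4+k,k}$ is $\sqrt{2\eta^\beta}\,a_{4+k,k}$. The contribution of row $4+k$ to (A.7) tends to the square of this coordinate. The weights of all other free entries have positive limits. Hence $A_\eta\to A_0$, where $A_0$ is the direct sum of $I_4$ and the matrix of the problem formed by the first four rows.

We compute the kernels from the equations $\bar a_{ij}+\bar b_{ij}=0$. For $k\le4$, column $2+k$ involves only component $k$, so it forces $a_{ik}=-b_{k,2+k}$. After subtracting a scaling direction, we may assume that these entries vanish and that $a_{15}=-a_{25}=a$. Rows 1 to 3 of column 1 then read

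$$
b_{11}+\gamma(a+b_{51})=0,\qquad b_{21}+\gamma(-a+b_{51})=0,\qquad b_{11}+b_{21}=0 .
$$

Column 2 is analogous. The solutions are

$$
b_{51}=b_{52}=0,\qquad b_{11}=b_{32}=-\gamma a,\qquad b_{21}=b_{42}=\gamma a. \tag{A.8}
$$

For $\eta>0$, entry $(5,1)$ also forces $b_{11}=0$, so $a=0$. Thus $\ker A_\eta$ consists of the scaling directions. It converges to the space $\mathcal G$ of scalings of the four-row problem, and $\ker A_0$ has exactly one more dimension.

A vector of $\ker A_0$ whose $W$-part or $H$-part vanishes has all $c_k=0$ and $a=0$. Hence $B\succ0$ at $\eta=0$, and Theorem 3.2 applies with $\alpha=1$.

**Part (b), the limit $\gamma\downarrow0$.** Call the four coordinates $(W_{15},W_{25},H_{51},H_{52})$ *weak*. In (A.6) they have equal weights, of order $\gamma$, while $q_{ij5}=O(\gamma)$. Therefore $A_0$ converges as $\gamma\downarrow0$, and its weak rows and columns tend to zero. In the limit, $\mathcal M$ decouples and acts on the weak coordinates as $w\mapsto w-\alpha[w]_+$.

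By (A.8), $u$ tends to the weak vector $(1,-1,0,0)/\sqrt2$. The space $\mathcal G$ tends to $\mathbb R(1,1,-1,-1)\oplus\mathcal G'$, where $\mathcal G'$ is supported on the other coordinates. In particular, $F_0\to1$.

Young's inequality gives, for every $h$,

$$
\langle\mathcal M(h),h\rangle\ge\tfrac12\big(\|h\|^2-\alpha^2\|[h]_+\|^2\big). \tag{A.9}
$$

For scaling directions and their limits, the right side is at least $\|h\|^2/4$. Write $w_\pm=\mp u+h$. Since $\mathcal M$ is 2-Lipschitz,

$$
0=\langle\mathcal M(w_\pm),h\rangle\ge\|h\|^2/4-2\|h\|,
$$

so $w_\pm$ stays bounded.

Let $w$ be a limit point. Its component $h'\in\mathcal G'$ satisfies $\langle\mathcal M(h'),h'\rangle=0$, so $h'=0$. Up to exchanging the first two coordinates,

$$
\sqrt2\,w=(1+c,\ -1+c,\ -c,\ -c),\qquad\mathcal M(w)=-[w]_- .
$$

Orthogonality to $(1,1,-1,-1)$ means that $[1+c]_-+[c-1]_-=2[c]_+$, whose only solution is $c=1/3$. Therefore

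$$
F_\pm\to\|[w]_-\|^2=\tfrac12\left(\tfrac49+\tfrac19+\tfrac19\right)=\tfrac13,\qquad S_\pm\to3 .
$$

**Part (c).** Column 7 forces $a_{16}=a_{26}=-b_{67}$, and a scaling removes these entries. For $j=1,2$, the first two equations of column $j$ acquire the extra term $b_{6j}$. Both kernels thus gain the same two directions, given by $b_{5j}=1$ and $b_{6j}=-\gamma$. There is still one slow direction, and (C3) holds because $\alpha<1$.

The right side of (A.9) is at least $(1-\alpha^2)\|h\|^2/2$, so the compactness argument of part (b) applies. The weak part of the limit of $\mathcal G$ is now spanned by $(1,1,0,0)$, $(0,0,1,0)$ and $(0,0,0,1)$. We obtain $F_0\to1$ and

$$
\sqrt2\,w=(1+c,-1+c,0,0),\qquad(1-\alpha)(1+c)=1-c .
$$

Hence $F_\pm\to1-c=(2-2\alpha)/(2-\alpha)$. ∎
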